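# On the break-even point of data-based price discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that third degree price discrimination (3PD) would raise a fully informed seller's revenue by at least $\delta$. How many observations does an uninformed seller need to earn more than the best uniform price? In the model of Xie, Zhu and Shishkin (2025), minimax rates suggest $\delta^{-2}$. We prove that the answer is $\Theta(\delta^{-9/5})$. With $d$ covariates it is $\Theta(\delta^{-3/2-3d/10})$. With $M$ unrelated segments of comparable size it is $\Theta(M^{3/5}\delta^{-3/2})$, so discrimination can pay when almost every segment is absent from the sample. With continuous covariates, a single strategy attains the threshold without knowing $\delta$ and is minimax rate optimal. It also earns strictly more than uniform empirical revenue maximization, at every sample size $n\ge2$ and under every distribution in the class. Finally, we answer the open problem of Xie, Zhu and Shishkin in the negative.

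## 1 Introduction

A seller who knows demand cannot lose by conditioning prices on a covariate. A seller who has only a sample can lose, because each price then rests on fewer observations. Xie, Zhu and Shishkin (2025), henceforth XZS, quantify this tension for one continuous covariate. From $n$ observations, the optimal 3PD revenue can be approached at the rate $n^{-1/2}$ and the optimal uniform revenue at the rate $n^{-2/3}$. Empirical revenue maximization (ERM) attains both rates, and neither can be improved.

The question behind their work is how much data makes discrimination profitable. The two rates do not settle it, since they refer to different benchmarks. If the benchmarks are $\delta$ apart, the first rate shows that order $\delta^{-2}$ observations suffice. By then, however, the seller has essentially learned the optimal prices. Must she wait that long? And must a strategy that sometimes discriminates also sometimes do worse than uniform ERM?

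The answer to both questions is no. Let $K_\delta$ be the effective number of markets, equal to $\delta^{-d/2}$ for $d$ continuous covariates and to $M$ for $M$ unrelated segments. We show that the largest gain the seller can guarantee over the true-distribution optimal uniform price is

$$\min\{\delta,\ n\delta^{5/2}/K_\delta\}-n^{-2/3},$$

up to a constant factor on each of the two terms. There are three distinct thresholds, each with matching upper and lower bounds.

| Goal | Sample size | One covariate |
|---|---|---|
| Safely improve on a *given* uniform price, even the best one (up to a logarithm) | $K_\delta^{1/2}\delta^{-3/2}$ | $\delta^{-7/4}$ |
| **Beat the best uniform price without knowing it** | $K_\delta^{3/5}\delta^{-3/2}$ | $\delta^{-9/5}$ |
| Collect a fixed share of $\delta$ | $K_\delta\,\delta^{-3/2}$ | $\delta^{-2}$ |

The middle row is the main result. A strategy that prices each market from that market's data alone, as $K$-markets ERM does, cannot break even before the last row. Our strategy instead starts from a uniform price and *tilts* it slightly in each market, in the direction of a very noisy estimate of marginal revenue. Nearly half of these moves may go the wrong way. They pay in aggregate because their benefit is linear in the step size while their cost is quadratic.

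Tilting also restores a sample version of the classic ranking. We construct one rate-optimal 3PD strategy whose expected revenue exceeds that of uniform ERM for every $n\ge2$ and every distribution in the class. Lastly, XZS ask whether there is a range of sample sizes on which uniform ERM always beats $K$-markets ERM. We show that there is none.

### 1.1 Related literature

**Pricing from samples.** XZS is the closest work. We use its model and, as it does, build hard instances by perturbing the uniform distribution. Huang, Mansour and Roughgarden (2018), Devanur, Huang and Psomas (2016), and Cummings et al. (2020) bound the sample size needed to approach an optimum. Kleer, van Leeuwaarden and Noordenbos (2026) compare a sample-based uniform price with perfect discrimination. Bergemann, Castro and Weintraub (2022) and Jin and Li (2026) bound the gain from discrimination when demand is known. Babaioff et al. (2018) and Daskalakis and Zampetakis (2020) study ERM and modifications of it with two observations. None of these papers determines a break-even sample size.

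**Shrinkage, testing and policy improvement.** Tilting is shrinkage in the spirit of James and Stein (1961). Gupta and Kallus (2022) show that shrinking toward a pooled solution can beat solving many small problems separately. Papini, Pirotta and Restelli (2019) choose gradient steps that improve a policy with high probability. Goldman, Kearns and Schapire (1995) observe that a small advantage can require far fewer samples than accurate learning. We also use a split-sample quadratic statistic, as in Bickel and Ritov (1988), and the mixture method of Ingster and Suslina (2003).

For discrete treatments, Bastani, Bastani and Chen (2026) distinguish detecting, finding and optimizing an improving policy, and obtain partial separations. Li and Brunskill (2026) test for the value of personalization, and Koch et al. (2026) study regret under weak signals. The exponents $1/2$ and $1$ in our table are familiar from testing and estimation. We have not found the exponent $3/5$ in this literature.

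## 2 Setup

A buyer has valuation $Y\in[0,1]$ and covariate $X$, with joint distribution $F$. Write $r(y,x)=y\,\mathbb P(Y\ge y\mid X=x)$. A pricing function $p$ earns $R(p)=\mathbb E\,r(p(X),X)$. Let $p_D^*$ be the optimal pricing function and $p_U^*$ the optimal constant price. The value of discrimination is

$$\Delta(F)=R(p_D^*)-R(p_U^*).$$

Fix constants $0<C^*<2<\overline C$ and $0<\underline C\le1\le\overline C'$, known to the seller.

**Assumption 1.** The data are $n$ i.i.d. draws $(Y_i,X_i)$ from $F$.

**Assumption 2** (Curvature). For each $x$, $Y$ has a conditional density. The marginal revenue $m=\partial r/\partial y$ exists and satisfies

$$C^*(y'-y)\le m(y,x)-m(y',x)\le\overline C(y'-y),\qquad 0\le y\le y'\le1.$$

**Assumption 3** (Covariate). One of two models holds.

- **(a)** $X\in[0,1]^d$ has a density with values in $[\underline C,\overline C']$, and $|m(y,x)-m(y,x')|\le\overline C\|x-x'\|_\infty$.
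- **(b)** $X\in\{1,\dots,M\}$ with $M\ge2$, and $M\,\mathbb P(X=k)\in[\underline C,\overline C']$ for all $k$.

Let $\mathcal F$ be the resulting class. For $d=1$, model (a) consists of conditions (ii), (v) and (vi) of Assumption 2 in XZS, written as Lipschitz bounds. Our upper bounds do not need their other conditions, and our hard instances satisfy all of them.

A *segmentation* $I_1,\dots,I_K$ is the partition into $K=\ell^d$ equal cubes in model (a), and into the $K=M$ segments in model (b). The uniform ERM price $\hat p_U$ maximizes $p\cdot\#\{i:Y_i\ge p\}$. The $K$-markets ERM strategy does the same within each market $I_k$.

We study the *guaranteed gain* and the *break-even sample size*,

$$V_n(\delta)=\sup_{\check p}\ \inf_{F\in\mathcal F:\ \Delta(F)\ge\delta}\big(\mathbb E R(\check p)-R(p_U^*)\big),\qquad n^*(\delta)=\min\{n:V_n(\delta)>0\}.$$

The supremum is over all data-based strategies, including randomized ones. A strategy that breaks even beats every uniform pricing strategy, however much data the latter uses.

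**Notation.** Put $K_\delta=\delta^{-d/2}$ in model (a) and $K_\delta=M$ in model (b). Define the nondecreasing function

$$\Gamma_n(\delta)=\min\{\delta,\ n\delta^{5/2}/K_\delta\},\qquad \Gamma_n(0)=0.$$

Positive constants $c,C,\delta_0$ depend only on $d$ and the four constants above, and $c,C$ may change between occurrences. Let $B=\overline C\,\overline C'$. On $\mathbb R^K$ we use $\langle u,v\rangle=K^{-1}\sum_ku_kv_k$ and $\|u\|^2=\langle u,u\rangle$. The pricing function $p_0\oplus u$ charges $p_0+u_k$, clipped to $[0,1]$, in market $I_k$.

## 3 The tilting strategy

### 3.1 Price discrimination

Let $n\ge2$ and $N=\lfloor n/2\rfloor$. Take a baseline price $p_0$, a segmentation, and a bandwidth $h\in\{1,\frac12,\frac14,\dots\}$. Let $\underline p$ be the largest point of $h\mathbb Z\cap[0,1)$ not exceeding $p_0$. Define

$$s(y)=\frac{(\underline p+h)\mathbf 1\{y\ge\underline p+h\}-\underline p\,\mathbf 1\{y\ge\underline p\}}{h},\qquad v_k=\frac KN\sum_{i=1}^N s(Y_i)\mathbf 1\{X_i\in I_k\}.$$

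Thus $v$ estimates the size-weighted marginal revenues near $p_0$. Define $v'$ in the same way from the next $N$ observations.

**Theorem 1.** For $n\ge2$ and $0<\delta\le\delta_0$,

$$V_n(\delta)\ge c\,\Gamma_n(\delta)-Cn^{-2/3}.$$

The bound is attained by $p_0\oplus tv$, where $p_0$ is the ERM price of the last $n-N$ observations, $K\asymp K_\delta$, $h\asymp\sqrt\delta$, and $t\asymp\Gamma_n(\delta)/\delta$.

This strategy depends on $\delta$. The next one does not, and it accepts any baseline. Fix $\alpha\in(0,1)$, put $L=\log(2n^4/\alpha)$, and let $\lambda$ be a constant specified in Appendix A.

1. List the pairs of a segmentation and a bandwidth with $Nh^3\ge L\sqrt K$. In model (a), require also $\ell\le n$.
2. For each pair compute $T=\langle v,v'\rangle$. The pair *passes* if $T\ge\lambda h^2$.
3. If no pair passes, set $\hat p_T=p_0$ and $\hat G=0$. Otherwise choose a passing pair that maximizes $\hat G=T^2/(8B\|v\|^2)$, and set
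$$\hat p_T=p_0\oplus\frac{T}{2B\|v\|^2}\,v.$$

**Theorem 2.** For every $F\in\mathcal F$, with probability at least $1-\alpha$, the following hold for all $p_0\in[0,1]$ simultaneously.

(i) $R(\hat p_T)\ge R(p_0)+\hat G\ge R(p_0)$.

(ii) If $G=R(p_D^*)-R(p_0)$ is positive and $nG^{3/2}\ge C_1L\sqrt{K_G}$, for a suitable constant $C_1$, then $\hat G\ge c\,\Gamma_n(G)$.

Because the statement is simultaneous, $p_0$ may be computed from the same data by any method. Note that $G\ge\Delta(F)$ for every baseline.

### 3.2 Uniform pricing

Tilting can lose $\alpha$ in expectation. We pay for this by slightly improving uniform ERM. The ERM price jumps when two prices tie in empirical revenue, and concavity favors a compromise near such a tie. Discontinuous pretest estimators are known to be improvable in a similar spirit (Sclove, Morris and Radhakrishnan, 1972).

Let $\nu(p)=\#\{i\ge2:Y_i\ge p\}$, and let $q$ maximize $p\,\nu(p)$. Let $y_0$ be the smallest $p$ with $p(\nu(p)+1)\ge q\,\nu(q)$. With $\kappa=(C^*/\overline C)^2/40$, set

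$$\tilde p_U=\begin{cases}(q+y_0)/2&\text{if }|Y_1-y_0|<\kappa y_0(q-y_0)^2,\\ \hat p_U&\text{otherwise.}\end{cases}$$

**Proposition 1.** There is a constant $c_0\in(0,1)$ such that, for all $n\ge2$ and $F\in\mathcal F$,

$$\mathbb ER(\tilde p_U)\ge\mathbb ER(\hat p_U)+c_0n^{-5}.$$

### 3.3 One strategy for both benchmarks

Consider model (a). Tilt the baseline $\tilde p_U$ with $\alpha=c_0n^{-5}/4$. If $\hat G$ is at least a suitable constant times $n^{-2/(3+d)}$, use $K$-markets ERM with $\ell=\lceil n^{1/(3+d)}\rceil$. Otherwise use $\hat p_T$. Call the resulting strategy $\hat p$.

**Theorem 3.** In model (a), for every $n\ge2$ and every $F\in\mathcal F$:

(i) $\mathbb ER(\hat p)>\mathbb ER(\hat p_U)$;

(ii) $\mathbb ER(\hat p)-R(p_U^*)\ge c\,\Gamma_n(\Delta(F))-Cn^{-2/3}$;

(iii) $R(p_D^*)-\mathbb ER(\hat p)\le Cn^{-2/(3+d)}$.

For $d=1$, one strategy therefore attains both rates of XZS, each against its own benchmark. When the covariate is useless, the small margin in (i) comes from Proposition 1 and not from discrimination. The point of (i) is that the option to discriminate costs less than that margin.

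## 4 Information-theoretic limitation of profitable discrimination

### 4.1 The break-even sample size

**Theorem 4.** For $n\ge1$ and $0<\delta\le\delta_0$,

$$V_n(\delta)\le C\,\Gamma_n(\delta)-cn^{-2/3}.$$

With $z=n\delta^{3/2}$ we have $n^{2/3}\Gamma_n(\delta)=\min\{z^{2/3},z^{5/3}/K_\delta\}$. Since $K_\delta\ge1$, Theorems 1 and 4 give the main result.

**Corollary 1.** For $0<\delta\le\delta_0$,

$$n^*(\delta)\asymp K_\delta^{3/5}\delta^{-3/2}=\begin{cases}\delta^{-3/2-3d/10}&\text{in model (a)},\\ M^{3/5}\delta^{-3/2}&\text{in model (b)}.\end{cases}$$

In model (b) with $\delta$ fixed, the seller breaks even when at most a fraction $O(M^{-2/5})$ of the segments appear in her sample. In model (a), taking $\delta$ to be a small multiple of $n^{-2/(3+d)}$ in Theorem 4 gives $V_n(\delta)\le\delta/2$. Hence the rate in Theorem 3(iii) is optimal.

### 4.2 The two neighboring thresholds

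Call a strategy *market-by-market* if it fixes a segmentation in advance and sets one price in each market using only that market's observations. An example is $K$-markets ERM, for any $K$ and any preset prices in empty markets.

**Theorem 5.** Let $0<\delta\le\delta_0$.

(i) Let $n\le cK_\delta^{1/2}\delta^{-3/2}$. Suppose a strategy satisfies $\mathbb P(R(\check p)<R(\frac12))\le\frac14$ for all $F\in\mathcal F$ with $p_U^*=\frac12$. Then $\mathbb P(R(\check p)>R(\frac12))\le\frac12$ for some $F\in\mathcal F$ with $p_U^*=\frac12$ and $\Delta(F)\ge\delta$.

(ii) Let $n\le cK_\delta\delta^{-3/2}$. Every market-by-market strategy has $\mathbb ER(\check p)\le R(p_U^*)$ for some $F\in\mathcal F$ with $\Delta(F)\ge\delta$.

Part (i) shows that the sample size condition in Theorem 2 is sharp up to the factor $L$. Part (ii) shows that pooling across markets is necessary to reach $n^*(\delta)$.

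### 4.3 Sketches of the proofs

Marginal revenues at the uniform price have size $\sqrt\delta$, so they must be measured on a window of that width. Their estimates then have variance $\sigma^2\asymp K_\delta/(n\sqrt\delta)$. A step of size $t$ earns about $t\delta-t^2(\delta+\sigma^2)$, whose maximum has order $\Gamma_n(\delta)$. This gain must cover the cost $n^{-2/3}$ of estimating the baseline.

The lower bound has to show that one prior both caps the gain and forces the cost. We therefore perturb demand at two scales. Independent signs at scale $\sqrt\delta$ create the value of discrimination and cancel in aggregate. One further sign, common to all markets and at scale $n^{-1/3}$, hides the best uniform price. The benchmark knows the common sign, while the seller profits from each sign only in proportion to its squared posterior mean.

## 5 Discussions

**Small samples.** XZS ask whether there are $3\le\underline n<\bar n$ such that uniform ERM beats $K$-markets ERM, $K>1$, for all $n\in[\underline n,\bar n]$ and all distributions satisfying their assumptions.

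**Proposition 2.** For every $K\ge2$ there is a distribution satisfying Assumption 2 of XZS under which $K$-markets ERM has strictly higher expected revenue than uniform ERM for every $n\ge4$. This holds however empty markets are priced.

Every such range contains some $n\ge4$, so the answer is no. Their assumption leaves its constants unspecified, and the conclusion applies to every class whose constants admit this distribution.

**An open problem.** Our constants are not optimized, so the theorems give orders of magnitude and not numerical recommendations. The proofs also use the comparable sizes of the segments. What is the break-even sample size when segment sizes are arbitrary and unknown?

## Appendix A. Proofs for upper bounds

For a segmentation, define $w(p)\in\mathbb R^K$ by $w_k(p)=K\,\mathbb E[m(p,X)\mathbf 1\{X\in I_k\}]$. Lemma D.4 relates this vector to revenue.

The score satisfies $|s|\le1/h$, and $|s|\le1$ outside $[\underline p,\underline p+h]$. Conditional densities are bounded by Lemma D.1, so $\mathbb E[s(Y)^2\mid X]\le C/h$. For fixed $\underline p$, let

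$$\mu=\mathbb Ev=\frac1h\int_{\underline p}^{\underline p+h}w(y)\,dy,\qquad\sigma^2=\frac K{Nh}.$$

Then, for every $p\in[\underline p,\underline p+h]$,

$$\|\mu\|_\infty\le B,\qquad\|\mu-w(p)\|_\infty\le Bh,\qquad\mathbb E\|v-\mu\|^2\le C\sigma^2.\tag{1}$$

**Proof of Theorem 1.** By Lemma D.4(iv), choose a segmentation with $K\asymp K_\delta$ that loses at most $\delta/2$ relative to $p_D^*$. Condition on $p_0$, which is independent of the first $N$ observations, and write $w=w(p_0)$. If $\Delta(F)\ge\delta$, Lemma D.4(iii) gives $\|w\|^2\ge C^*\underline C\delta$.

Let $h$ be the largest dyadic number not exceeding $\sqrt{C^*\underline C\delta}/(2B)$. By (1), $\|\mu-w\|\le\|w\|/2$. Hence

$$\langle w,\mu\rangle\ge\tfrac12\|w\|^2,\qquad\mathbb E\|v\|^2\le C\|w\|^2\Big(1+\frac{K_\delta}{n\delta^{3/2}}\Big).$$

Take $t=c\min\{1,n\delta^{3/2}/K_\delta\}$ with $c$ small. By Lemma D.4(ii), the conditional expected gain over $p_0$ is at least

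$$t\langle w,\mu\rangle-\tfrac B2t^2\,\mathbb E\|v\|^2\ge\tfrac t4\|w\|^2\ge c\,\Gamma_n(\delta).$$

Finally, $\mathbb ER(p_0)\ge R(p_U^*)-Cn^{-2/3}$ by Lemma D.3. ∎

**Proof of Theorem 2.**

*Step 1: concentration.* Fix a listed pair and a point $p\in h^3\mathbb Z\cap[0,1)$, which determines $\underline p$. Put $\zeta=v-\mu$, $\zeta'=v'-\mu$ and $\tau^2=L/(Nh)$. The listing condition and $L\ge1$ give

$$\sqrt K\tau^2\le h^2,\qquad\tau\le h,\qquad\sigma\tau\le h^2.\tag{2}$$

For fixed $u\in\mathbb R^K$, $\langle u,v\rangle$ is an average of $N$ i.i.d. variables bounded by $\|u\|_\infty/h$, with second moment at most $C\|u\|^2/h$. By Lemma D.2, with probability at least $1-e^{-L}$,

$$|\langle u,\zeta\rangle|\le C(\|u\|\tau+\|u\|_\infty\tau^2).\tag{3}$$

Apply (3) to $u=\mu$, to $u=w(p)$, and to $K$ times each coordinate vector. The last choices give

$$\|v\|_\infty\le B+C(\sqrt K\tau+K\tau^2)\le C(1+K\tau^2).$$

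Next apply Lemma D.2 to the supremum over $\|u\|\le1$, where $\|u\|_\infty\le\sqrt K$. By (1) and (2),

$$\|\zeta\|\le C(\sigma+\tau+\sqrt K\tau^2)\le C(\sigma+h).\tag{4}$$

Finally, conditionally on $v$, apply (3) to $\zeta'$ with $u=v$. Together with (2), these bounds give

$$|\langle\mu,\zeta\rangle|+|\langle w(p),\zeta\rangle|+|\langle v,\zeta'\rangle|\le C(h\|\mu\|+h^2).\tag{5}$$

We used $K+4$ events, and $K\le N^2$. There are at most $n$ segmentations. Each has at most $\sum_hh^{-3}\le8N/7\le n$ choices of $(h,p)$. So all the events hold with probability at least $1-2n^4e^{-L}=1-\alpha$. We work on their intersection.

*Step 2: part (i).* Take any $p_0$ and any listed pair. Let $p$ be the largest point of $h^3\mathbb Z\cap[0,1)$ not exceeding $p_0$. It determines the same $\underline p$ as $p_0$. Since $K^{-1}\sum_k|v_k|\le1/h$, we have $|\langle w(p_0)-w(p),v\rangle|\le Bh^2$. Moreover,

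$$T=\|\mu\|^2+\langle\mu,\zeta\rangle+\langle v,\zeta'\rangle,\qquad\langle w(p),v\rangle=\|\mu\|^2+\langle w(p)-\mu,\mu\rangle+\langle w(p),\zeta\rangle.$$

By (1) and (5), both $T$ and $\langle w(p_0),v\rangle$ lie within $C_2(h\|\mu\|+h^2)$ of $\|\mu\|^2$, for a constant $C_2\ge1$.

Put $\Lambda=6C_2$ and $\lambda=2\Lambda^2$. If $\|\mu\|<\Lambda h$, then $T<\lambda h^2$ and the pair fails. If $\|\mu\|\ge\Lambda h$, then

$$T,\ \langle w(p_0),v\rangle\in\big[\tfrac23\|\mu\|^2,\ \tfrac43\|\mu\|^2\big].\tag{6}$$

Every passing pair therefore has $\langle w(p_0),v\rangle\ge T/2$. With $t=T/(2B\|v\|^2)$, Lemma D.4(ii) gives

$$R(p_0\oplus tv)-R(p_0)\ge\frac{tT}2-\frac B2t^2\|v\|^2=\frac{T^2}{8B\|v\|^2}.$$

*Step 3: part (ii).* Choose a segmentation with $K\le CK_G$ that loses at most $G/2$. In model (a) it has $\ell\le CG^{-1/2}\le n$ when $C_1$ is large. By Lemma D.4(iii), $\omega=\|w(p_0)\|$ satisfies $\omega^2\asymp G$.

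Let $h$ be the largest dyadic number not exceeding $\omega\min\{1/(2B),1/(4\Lambda)\}$. For large $C_1$ this pair is listed. By (1), $\omega/2\le\|\mu\|\le3\omega/2$, so $\|\mu\|\ge2\Lambda h$. By (6), the pair passes and $T\ge\omega^2/6$. Using (4),

$$\hat G\ge\frac{c\,\omega^4}{\omega^2+K/(n\omega)}\ge c\,\Gamma_n(G).\qquad∎$$

**Proof of Proposition 1.** Condition on $Y_2,\dots,Y_n$. Almost surely their pairwise ratios are irrational, so $q$ is unique. Write $H=q\,\nu(q)$.

The function $p(\nu(p)+1)$ is left-continuous and jumps only downward. Hence $y_0$ exists and $y_0(\nu(y_0)+1)=H$, which gives $y_0\ge q/n$. The price $H/(\nu(q)+1)$ satisfies the inequality defining $y_0$, so $D=q-y_0\ge q/n$. Since $y_0/q$ is rational and less than one, $y_0$ is not a sample point.

If $Y_1<y_0$, then $\hat p_U=q$. If $Y_1>y_0$, then $\hat p_U\in[y_0,Y_1]$, because the ERM objective exceeds $H$ just to the right of $y_0$ and is at most $H$ outside this interval.

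Let $\eta=\kappa y_0D^2$ and $\bar q=(q+y_0)/2$, and let $f$ be the density of $Y$. The interval $[y_0-\eta,y_0+\eta]$ lies in $[y_0/2,q]$. Regarding $\hat p_U$ as a function of $Y_1=y$, the conditional gain is

$$\int_{y_0-\eta}^{y_0+\eta}\big[R(\bar q)-R(\hat p_U(y))\big]f(y)\,dy.$$

By Lemma D.1, replacing $f(y)$ with $f(y_0)$ changes this by at most $4\overline C\kappa\eta D^2$. Then replacing $\hat p_U(y)$ with $y_0$ for $y>y_0$ changes it by at most $\overline C^2\eta^2/2$. The two errors total at most $\frac52\overline C^2\kappa\eta D^2=(C^*)^2\eta D^2/16$. By strong concavity, what remains is

$$\eta f(y_0)\big[2R(\bar q)-R(q)-R(y_0)\big]\ge(C^*)^2\eta D^2/8.$$

The conditional gain is thus at least $c\,y_0D^4\ge c(q/n)^5$. Finally,

$$\mathbb Eq\ge\mathbb EH/(n-1)\ge R(1/2)\ge C^*/8,$$

and Jensen's inequality completes the proof. ∎

**Proof of Theorem 3.** Let $\varepsilon_n=n^{-2/(3+d)}$, and let $\hat p_K$ be the $K$-markets ERM strategy of Section 3.3. We first show that, for a constant $C_3$,

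$$\mathbb P\big(R(p_D^*)-R(\hat p_K)>C_3\varepsilon_n\big)\le\alpha.\tag{7}$$

By Chernoff's bound, all market counts satisfy $n_k\ge\underline Cn/(2K)$, except with probability $Ke^{-\underline Cn/(8K)}$. Condition on market labels with this property. Let $Z_k$ be $n_k^{2/3}$ times the per-buyer deficiency of ERM relative to the best constant price in market $k$. These variables are independent, and $\mathbb Ee^{Z_k}\le C$ by Lemma D.3. So $\sum_kZ_k\le CK$, except with probability $e^{-K}$.

On these events the total deficiency is at most $C(K/n)^{2/3}+C\ell^{-2}\le C\varepsilon_n$. Both failure probabilities decay faster than any power of $n$, so (7) holds for large $n$. Enlarging $C_3$ covers the remaining $n$.

Set the switching threshold to $2C_3\varepsilon_n$. Let $\mathcal E$ be the event on which the conclusions of Theorem 2 hold and the deficiency in (7) is at most $C_3\varepsilon_n$. Then $\mathbb P(\mathcal E)\ge1-2\alpha$.

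On $\mathcal E$ we have $R(p_D^*)\ge R(\hat p_T)\ge R(\tilde p_U)+\hat G$. Whether or not the strategy switches, it follows that $R(\hat p)\ge R(\tilde p_U)+\hat G/2$. Revenues lie in $[0,1]$, so Proposition 1 gives

$$\mathbb ER(\hat p)\ge\mathbb ER(\hat p_U)+\tfrac12c_0n^{-5}+\tfrac12\mathbb E[\hat G\mathbf 1_{\mathcal E}].\tag{8}$$

This proves (i).

For (ii), write $\Delta=\Delta(F)$ and note that $L\le C\log n$. If $n\Delta^{(6+d)/4}\ge C_1L$, Theorem 2(ii) gives $\hat G\ge c\,\Gamma_n(\Delta)$ on $\mathcal E$. Otherwise,

$$\Gamma_n(\Delta)\le n\Delta^{(5+d)/2}\le CL^2n^{-(4+d)/(6+d)}\le Cn^{-2/3}.$$

In both cases (ii) follows from (8) and Lemma D.3.

For (iii), work on $\mathcal E$ and let $G=R(p_D^*)-R(\tilde p_U)$. Suppose $G\ge C_4\varepsilon_n$ for a large constant $C_4$. Then $nG^{(6+d)/4}\ge C_4n^{d/(6+2d)}\ge C_1L$ and $\Gamma_n(G)=G$. Thus $\hat G\ge cG\ge2C_3\varepsilon_n$, and the strategy switches. So the deficiency is at most $C_3\varepsilon_n$ with a switch and at most $C_4\varepsilon_n$ without one. The complement of $\mathcal E$ contributes at most $2\alpha\le\varepsilon_n$. ∎

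## Appendix B. Proofs for lower bounds

**Construction.** Let $X$ be uniform. Fix a smooth function $\psi$ supported on $[-2,2]$, with $\psi(t)=t$ on $[-1,1]$ and $|\psi(t)|\le|t|$ everywhere. For a small constant $a\in(0,1]$ and $0<\epsilon\le1/8$, define

$$b_\epsilon(y)=a\epsilon^2\psi\Big(\frac{y-1/2}{\epsilon}\Big),\qquad g_\epsilon(y)=-\frac d{dy}\frac{b_\epsilon(y)}y.$$

Set $b_0=g_0=0$. These functions are supported in $[1/4,3/4]$ and satisfy

$$\int g_\epsilon=0,\qquad|g_\epsilon|+|b_\epsilon'|\le Ca\epsilon,\qquad|g_\epsilon'|+|b_\epsilon''|\le Ca,\qquad\int g_\epsilon^2\le C\epsilon^3.$$

Let $0<\rho\le1/16$. We choose functions $\phi_1,\dots,\phi_J$ of $x$ with disjoint supports, $|\phi_j|\le1$, $\mathbb E\phi_j=0$, and a common value $\mathbb E\phi_j^2\asymp1/J$.

- In model (a), take any integer $\ell'\in[1/\rho,2/\rho]$ and $J=(\ell')^d$. Rescale to each of the $J$ cubes a fixed nonzero smooth function with mean zero and compact support in $(0,1)^d$.
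- In model (b), take $J=\lfloor M/2\rfloor$ and $\phi_j=\mathbf 1_{\{2j-1\}}-\mathbf 1_{\{2j\}}$.

For $0\le\epsilon\le2\rho$ and signs $\theta,\xi_1,\dots,\xi_J$, write $\xi(x)=\sum_j\xi_j\phi_j(x)$ and set

$$f(y\mid x)=1+\theta g_\epsilon(y)+\xi(x)g_\rho(y).$$

With $z=y-1/2$, the revenue function is

$$r(y,x)=\tfrac14-z^2+\theta b_\epsilon(y)+\xi(x)b_\rho(y).$$

For small $a$, the density is at least $1/2$ and $\partial m/\partial y=-2+O(a)$. In model (a), $m$ is $O(a)$-Lipschitz in $x$. So all these distributions belong to $\mathcal F$.

Averaging over $X$ removes the last term. On $|z|\le\epsilon$ the uniform revenue is $\frac14-z^2+\theta a\epsilon z$, so by concavity

$$p_U^*=\tfrac12+\tfrac12\theta a\epsilon,\qquad R(p_U^*)=\tfrac14+\tfrac14a^2\epsilon^2.\tag{9}$$

Since $|p_U^*-1/2|\le\rho$, we have $m(p_U^*,x)=a\rho\,\xi(x)$. Lemma D.4(iii) gives $\Delta(F)\ge c\rho^2$. Hence there is a constant $A$ such that $\Delta(F)\ge\delta$ whenever $\rho\ge A\sqrt\delta$. Fix $\delta_0\le1$ with $A\sqrt{\delta_0}\le1/16$. When $\rho=A\sqrt\delta$, we have $J\asymp K_\delta$.

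**A Bayesian bound.** Draw all the signs independently and uniformly. Let hats denote posterior means given the information used to price at $x$. Since $|b_\epsilon(y)|\le a\epsilon|z|$, the posterior mean of $r(y,x)$ is at most

$$\tfrac14-z^2+a\big(\epsilon|\hat\theta|+\rho|\hat\xi(x)|\big)|z|\le\tfrac14+\tfrac{a^2}2\big(\epsilon^2\hat\theta^2+\rho^2\hat\xi(x)^2\big).$$

Averaging over the signs and the data, and using (9), every strategy satisfies

$$\mathbb E\big[R(\check p)-R(p_U^*)\big]\le\frac{a^2}2\sup_x\Big\{\epsilon^2\big(\mathbb E\hat\theta^2-\tfrac12\big)+\rho^2\,\mathbb E\hat\xi(x)^2\Big\}.\tag{10}$$

To bound these moments for one sign, reveal all the other signs. By Jensen's inequality this can only increase the moment. Let $P_+$ and $P_-$ be the two resulting densities of the sample, and $f_+$ and $f_-$ those of one observation. The expected squared posterior mean is

$$\frac12\int\frac{(P_+-P_-)^2}{P_++P_-}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le n\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\frac n2\int(f_+-f_-)^2.$$

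Here we used subadditivity of squared Hellinger distance over products, and $f_\pm\ge1/2$. Therefore

$$\mathbb E\hat\theta^2\le Cn\epsilon^3,\qquad\mathbb E\hat\xi(x)^2\le\min\{1,Cn\rho^3/J\}.\tag{11}$$

**Proof of Theorem 4.** Take $\epsilon=c_1n^{-1/3}$, with $c_1\le1/16$ so small that $Cn\epsilon^3\le1/8$ in (11). Take $\rho=\max\{A\sqrt\delta,\epsilon\}$.

If $\rho=\epsilon$, both moments in (11) are at most $1/8$, and (10) is at most $-a^2\epsilon^2/8$. Otherwise $\rho=A\sqrt\delta$, and (10) is at most $C\Gamma_n(\delta)-3a^2\epsilon^2/16$. Every distribution in the prior has $\Delta(F)\ge\delta$, so these averages bound $V_n(\delta)$. ∎

**Proof of Theorem 5.** Take $\rho=A\sqrt\delta$.

(i) Set $\epsilon=0$, so that $p_U^*=1/2$. Let $Q$ be the law of the sample averaged over the signs, and $P_0$ its law when $f\equiv1$. Put $\gamma=\mathbb E\phi_1^2\int g_\rho^2\le C\rho^3/J$. With an independent copy $\xi'$ of the signs,

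$$1+\chi^2(Q,P_0)=\mathbb E\Big(1+\gamma\sum_j\xi_j\xi_j'\Big)^n\le\cosh(n\gamma)^J\le\exp(Cn^2\rho^6/J).$$

For small $c$, the total variation distance between $Q$ and $P_0$ is thus at most $1/4$.

Consider the event that $\check p$ differs from $1/2$ on a set of positive measure. Under $P_0$ it implies a strict loss, so it has probability at most $1/4$. Under $Q$, and hence for some choice of signs, it has probability at most $1/2$. Outside this event there is no gain.

(ii) Suppose first that we are in model (a) and the strategy uses $\ell\le1/\rho$. Choose $\ell'$ to be a multiple of $\ell$. Then all its markets have the same valuation distribution, and it cannot earn more than $R(p_U^*)$.

In all other cases the strategy has $K\ge cK_\delta$ markets. Set $\epsilon=2\rho$. The information used in one market is the sample with all observations outside that market replaced by a blank symbol. The Hellinger integral leading to (11) then runs over that market only, so $\mathbb E\hat\theta^2\le Cn\epsilon^3/K$. This is at most $1/8$ when the constant in the theorem is small. Now (10) is at most $\frac{a^2}2\rho^2(-\frac32+1)<0$. ∎

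## Appendix C. Proof for small samples

**Proof of Proposition 2.**

*Step 1: a limiting model.* Let $b=1/100$ and $a=1/101$. One fifth of buyers are low types in market $I_1$. Their survival function is $S(y)=b(1-y)/y$ on $[a,1]$, and their mean is $b\log101<4.7b$. The others are high types in market $I_K$, with distribution function $y^j$. We compute revenues as $j\to\infty$, with $n$ fixed.

Let $P_l$ be the ERM price from $l\ge1$ low observations. It earns $b\beta_l$ per low buyer, where $\beta_l=1-\mathbb EP_l$. We claim that

$$\beta_l\ge\max\{1-0.047\,l,\ 0.495\}.\tag{12}$$

The first bound holds because $P_l$ is at most the sum of the observations. For the second, let $\hat S$ be the empirical survival function. Since $P_l\hat S(P_l)\ge a$,

$$\hat S(P_l)/S(P_l)\ge(1-a)/(1-P_l).$$

The process $\hat S(y)/S(y)$ is a nonnegative martingale with mean one, so $\mathbb P(\sup\hat S/S\ge1/t)\le t$ (see also Daniels, 1945). Thus $\mathbb P(1-P_l\le t(1-a))\le t$, which gives $\beta_l\ge(1-a)/2>0.495$.

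Condition on $l$ low and $k=n-l$ high observations. In the limit, the only high observation that ERM can select is the smallest. A new high buyer accepts it with probability $k/(k+1)$. So $K$-markets ERM earns at least

$$\frac45\,\frac k{k+1}+\frac b5\,\beta_l\mathbf 1\{l\ge1\}.$$

If $l=0$, uniform ERM earns exactly this amount. If $k=0$, it earns at most $\frac45\cdot4.7bn$ more.

If $k,l\ge1$, uniform ERM selects either the smallest high observation or a low one. In the limit this choice depends only on the low observations. A low price $y$ earns more than $\frac45\frac k{k+1}$ by the amount

$$g(y)=0.798\,(y-1+u),\qquad u=\frac{0.8}{0.798(k+1)}<0.502.$$

For a low valuation $Y$,

$$\mathbb E\,g(Y)_+=0.798\,b\,[-\log(1-u)-u]\le0.39\,b\,\frac{0.8}{k+1},$$

because $-\log(1-u)-u\le0.39u$ on $[0,0.502]$. Sum over the $l$ low observations and average over $k$. The identity $\binom nk\frac{n-k}{k+1}=\binom n{k+1}$ bounds the total by $0.39\,b/5$.

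The limiting advantage $D_n$ of $K$-markets ERM therefore satisfies

$$\frac5bD_n\ge\mathbb E\big[\beta_l\mathbf 1\{1\le l\le n-1\}\big]-0.39-18.8\,n5^{-n},\qquad l\sim\mathrm{Bin}(n,\tfrac15).$$

By (12), the expectation is at least $1-0.8^n-0.2^n-0.0094n$, which exceeds $0.55$ for $4\le n\le8$. For these $n$, $18.8\,n5^{-n}<0.121$. For $n\ge9$, the expectation is at least $0.495(1-0.8^n-0.2^n)>0.42$, and $18.8\,n5^{-n}<0.001$. So $D_n>0$ for every $n\ge4$.

*Step 2: smoothing.* For $j>101$, convolve the low revenue curve $\min\{y,b(1-y)\}$ with a smooth symmetric probability kernel supported on $[-1/j,1/j]$. The result is concave and unchanged near $0$ and $1$, so dividing it by $y$ gives a smooth survival function. Mix both types with the uniform distribution, giving the latter weight $1/j$. This makes their revenue curves strongly concave.

Use the low law on $I_1$ and the high law elsewhere, interpolating smoothly over an interval of length $1/j$. Give $X$ the density

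$$\Big(1-\frac1j\Big)\Big(\frac K5\mathbf 1_{I_1}+\frac{4K}5\mathbf 1_{I_K}\Big)+\frac1j.$$

The resulting distribution $F^j$ satisfies Assumption 2 of XZS. Its total variation distance from the model of Step 1 tends to zero. So for each fixed $n\ge4$, $K$-markets ERM wins for all large $j$.

*Step 3: one distribution for all $n$.* As $j\to\infty$, the best uniform revenue is at most $4/5+o(1)$. The best $K$-market revenue is at least $4/5+a/5-o(1)$. By uniform convergence of empirical distribution functions, the expected revenue of $K$-markets ERM is within $CK/\sqrt n$ of the latter, under any distribution. Hence there is an $n_1$ such that it wins for all $n\ge n_1$ and all large $j$. Choose $j$ large enough to cover the finitely many $4\le n<n_1$ as well. ∎

## Appendix D. Auxiliary lemmas

Assumption 2 is preserved under mixtures, so it applies to the valuation distribution of any market.

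**Lemma D.1.** Let a valuation distribution satisfy Assumption 2, with revenue $R$ and density $f$. Its optimal price $p^*$ is interior, $|R'|\le\overline C$, and $R(1/2)\ge C^*/8$. Moreover,

$$\tfrac{C^*}2(p-p^*)^2\le R(p^*)-R(p)\le\tfrac{\overline C}2(p-p^*)^2.$$

On $(0,1]$, $f$ is locally Lipschitz, $C^*/2\le f\le\overline C/2$, and $|f'(y)|\le\overline C/y$ almost everywhere.

*Proof.* The claims about $R$ follow from the curvature bounds and $R(0)=R(1)=0$. For $f$, use

$$y^2f(y)=R(y)-yR'(y)=\int_0^y\big(R'(t)-R'(y)\big)\,dt$$

and $yf'=-R''-2f$. ∎

**Lemma D.2** (Bousquet, 2003, Theorem 7.3). Let $W_1,\dots,W_N$ be i.i.d. Let $\mathcal G$ be a pointwise separable class with $|g-\mathbb Eg|\le b$ and $\operatorname{Var}g\le\varsigma^2$ for all $g\in\mathcal G$. Put $Z=\sup_g|N^{-1}\sum_ig(W_i)-\mathbb Eg|$. For every $t>0$, with probability at least $1-e^{-t}$,

$$Z\le2\,\mathbb EZ+\varsigma\sqrt{2t/N}+2bt/N.$$

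This is the usual simplified form of the cited inequality. For a single function, $\mathbb EZ\le\varsigma/\sqrt N$.

**Lemma D.3.** Under Assumption 2, for all $n\ge1$,

$$\mathbb E\exp\big(n^{2/3}[R(p_U^*)-R(\hat p_U)]\big)\le C.$$

*Proof.* We follow the peeling argument of XZS. For $0<\eta\le2$, consider the functions

$$y\mapsto p\mathbf 1\{y\ge p\}-p_U^*\mathbf 1\{y\ge p_U^*\},\qquad p\in[0,1],\ |p-p_U^*|\le\eta.$$

They form a VC-subgraph class of bounded index, with envelope $\eta+\mathbf 1\{|y-p_U^*|\le\eta\}$. The envelope has second moment at most $C\eta$. For such a class, $\mathbb EZ$ is at most a constant times $n^{-1/2}$ times the $L_2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). So $\mathbb EZ\le C\sqrt{\eta/n}$.

The event $\eta/2<|\hat p_U-p_U^*|\le\eta$ forces $Z\ge C^*\eta^2/8$. By Lemma D.2 with $t=cn\eta^3$, it has probability at most $e^{-cn\eta^3}$ once $n\eta^3\ge C$. Summing over doubling values of $\eta$ gives

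$$\mathbb P\big(n^{1/3}|\hat p_U-p_U^*|>t\big)\le Ce^{-ct^3}.$$

The claim follows from the quadratic upper bound in Lemma D.1. ∎

**Lemma D.4.** Fix a segmentation, and let $R_I^*$ be the best revenue from prices that are constant on its markets. For $p,p'\in[0,1]$ and $u\in\mathbb R^K$:

(i) $\|w(p)\|_\infty\le B$ and $\|w(p)-w(p')\|_\infty\le B|p-p'|$;

(ii) $R(p\oplus u)-R(p)\ge\langle w(p),u\rangle-\frac B2\|u\|^2$;

(iii) $\dfrac{\|w(p)\|^2}{2B}\le R_I^*-R(p)\le\dfrac{\|w(p)\|^2}{2C^*\underline C}$, and $R(p_D^*)-R(p)\ge\dfrac{\mathbb E\,m(p,X)^2}{2\overline C}$;

(iv) $R(p_D^*)-R_I^*$ is at most $C\ell^{-2}$ in model (a) and is zero in model (b).

*Proof.* Each market has probability between $\underline C/K$ and $\overline C'/K$, which gives (i).

Extend $m(\cdot,x)$ outside $[0,1]$ with slope $-C^*$, and extend $r$ accordingly. For every real $t$,

$$m(p,x)\,t-\tfrac{\overline C}2t^2\le r(p+t,x)-r(p,x)\le m(p,x)\,t-\tfrac{C^*}2t^2.$$

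The maximizer of $r(\cdot,x)$ is interior, so clipping to $[0,1]$ cannot lower revenue. Integrating the left inequality gives (ii). Maximizing the two sides, market by market or pointwise, gives (iii).

In model (a), the first-order condition shows that $p_D^*$ is $(\overline C/C^*)$-Lipschitz. Charging its value at the center of each cube gives (iv) by Lemma D.1. ∎
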